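\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\smin}{s_{\min}}

\title{Distributed Parameter Estimation from Square Data Windows:\\ The Sharp Dither Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed estimators based on dynamic regressor extension and mixing (DREM) invert a square window of $d$ consecutive regressors, and their convergence theory assumes that this window is excited. We determine how much excitation is available when the regressor holds equally many delayed samples of $q$ signal channels, each carrying Gaussian dither of level $\sigma\le1$. For signals of unit amplitude, also under Lipschitz feedback of bounded gain, the smallest singular value of the window is with high probability at least $\sigma^{2q/(q+1)}$ divided by a polynomial in $d$. An explicit signal attains this order, up to polynomial factors, whenever $\sigma$ exceeds a threshold that is exponentially small in $d/q^2$. More generally, the sharp exponent is $2-2/(p+q)$ for a square matrix of $p\times q$ equally sized Hankel blocks. The proof embeds the inverse of the window in a $(p+q)\times(p+q)$ polynomial matrix of determinant one. For regressors independent of the observation noises, we obtain a distributed estimator with messages of size $d+1$ whose mean-square error after $J$ dithered windows is at most $\mathrm{poly}(d)\,\sigma^{-4q/(q+1)}/J$, plus an exponentially decaying term. No DREM estimator that gives these windows scalar weights can improve the power of $\sigma$ with a polynomial prefactor.
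\end{abstract}

\section{Introduction}

In distributed parameter estimation, sensors make noisy linear observations of a common $d$-dimensional parameter and exchange short messages in order to infer it. The accuracy they can reach depends on the excitation in their regressors, and on how much of it the estimator is able to use.

The dynamic regressor extension and mixing (DREM) procedure \citep{aranovskiy2017,ortega2021} is attractive for this task. In its delay form, it stacks $d$ consecutive regressors into a square window $\Phi$ and multiplies the measurements by $\adj(\Phi)$. This gives $d$ scalar regressions with the common regressor $\det\Phi$. \citet{matveev2022} used DREM over networks. \citet{yan2023a} treated Gaussian observation noises, using each measurement at most once, and proved mean-square convergence under a local persistent excitation (Local-PE) condition on $\det\Phi$. \citet{yan2023b} relaxed this to a network-wide condition on the same determinants.

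These results leave open whether the square windows produced by a dynamical system are usefully excited. Conditions that transfer excitation from the regressor to the determinant have been studied \citep{yi2022}, but noise is amplified by $\|\Phi^{-1}\|$. A bound on the determinant yields only $\|\Phi^{-1}\|\le\|\Phi\|^{d-1}/|\det\Phi|$, which in general loses a factor exponential in $d$.

In system identification, the regressor consists of delayed signals, so $\Phi$ is a square block Hankel matrix. The same matrix defines a persistently exciting input of minimal length in the fundamental lemma of \citet{willems2005}, and several block rows appear when experiments are pooled \citep{vanwaarde2020}. Its smallest singular value is the quantitative excitation measure of \citet{coulson2022}. Finite-sample identification theory bounds this quantity after a burn-in time, once the data matrix is sufficiently tall \citep{ziemann2023}. Those arguments do not reach the square case.

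Another group of works studies square random matrices directly. For independent Gaussian perturbations of level $\sigma$, \citet{sankar2006} showed that the smallest singular value is at least of order $\sigma/\sqrt d$, whatever the unperturbed matrix is. Their argument exposes one column at a time, which fails when the columns share their samples. Conditional bounds for scalar Toeplitz matrices are given by \citet{pan2013}, and bounds based on circulant embedding by \citet{manrique2022}. We know of no earlier polynomial bound for square windows with several channels of growing depth, even for white noise.

In this paper, we determine the worst-case excitation of such windows up to polynomial factors. Consider a $d\times d$ matrix of $p\times q$ equally sized Hankel blocks, and let
\begin{equation}\label{eq:gamma}
\gamma\triangleq2-\frac{2}{p+q}.
\end{equation}
The window of one sensor with $q$ channels has $p=1$, so that $\gamma=2q/(q+1)$. Our results are as follows.
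\begin{enumerate}
\item For signals of unit amplitude, Gaussian dither of level $\sigma\le1$ in every channel makes the smallest singular value at least $\sigma^\gamma/\mathrm{poly}(d)$ with high probability. This remains true under causal Lipschitz feedback, with polynomial dependence on its gain (Theorem~\ref{thm:lower} and Corollary~\ref{cor:feedback}).
\item The exponent is sharp for all $p$ and $q$. For an explicit signal, \emph{every} perturbation of size $\sigma$ leaves the smallest singular value below $\mathrm{poly}(d)\,\sigma^\gamma$. Here $\sigma$ must exceed a threshold that is exponentially small in $d$ for fixed $p,q$ (Theorem~\ref{thm:upper}).
\item Suppose that the regressors are independent of the observation noises. In the same range of $\sigma$, and up to polynomial factors and the initial transient, the best worst-case mean-square error of scalar-weighted DREM on $J$ disjoint windows is $\sigma^{-4q/(q+1)}/J$. On the signals that force this error, least squares asymptotically achieves $\sigma^{-2}/J$ (Theorem~\ref{thm:mse}).
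\end{enumerate}
Thus dither of inverse polynomial level suffices for DREM to have polynomial sample complexity. However, with two or more channels, the excitation is not linear in the dither level, as it is for matrices with independent entries.

Some of our tools are classical. Identity \eqref{eq:disp} below is a displacement equation \citep{kailath1979}. The matrix $G$ built from it is a transfer matrix in the sense of \citet{sakhnovich1986}, and its constant determinant is a form of the determinant relation of Hermite--Pad\'e approximation \citep{mahler1968}. Lemma~\ref{lem:prob} follows the estimates for logarithmic derivatives of \citet{macintyre1940}. The new steps are identity \eqref{eq:key}, which ties $G$ to the Hessian of the log-determinant, and the extremal signal. All of these tools are proved below.

\textit{Notations}: The transpose, without conjugation, is denoted by $A'$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the smallest singular value. Polynomials in $x$ are identified with their coefficient vectors, and $[x^t]P$ is the coefficient of $x^t$ in $P$. The letter $C$ denotes absolute constants that may change from line to line.

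\section{Problem Formulation}

Consider sensors $\mathcal V=\{1,\dots,n\}$. Sensor $i$ has access to a signal $u_i(k)\in\mathbb R^q$, $k\ge1$. For $k\ge\ell$, it observes
\begin{equation}\label{eq:model}
y_i(k)=\theta'\phi_i(k)+v_i(k),\qquad
\phi_i(k)=\col\big(u_i(k),\dots,u_i(k-\ell+1)\big)\in\mathbb R^d,
\end{equation}
where $d=q\ell$ and $\theta\in\mathbb R^d$ is unknown. Channels of lower order can be accommodated by padding $\theta$ with zeros. The noises $v_i(k)$ are independent zero-mean Gaussian variables with variances $R_i$, which the sensors need not know. Put $\overline R\triangleq\max_iR_i$ and $\underline R\triangleq\min_iR_i$.

The sensors communicate over a deterministic sequence of directed graphs. As in \citet{yan2023a}, $\mathcal J_i^+(k)$ consists of sensor $i$ and its in-neighbors at time $k$.

We say that sensor $i$ is \emph{dithered at level $\sigma$ with feedback gain $\lambda$} if
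\begin{equation}\label{eq:dither}
u_i(k)=\Psi_{i,k}\big(u_i(1),\dots,u_i(k-1)\big)+\sigma\xi_i(k).
\end{equation}
Here the $\xi_i(k)\in\mathbb R^q$ are standard Gaussian vectors, independent over $i$ and $k$. The maps $\Psi_{i,k}$ are deterministic, and for every $k$ the map
$(u_i(1),\dots,u_i(k))\mapsto(\Psi_{i,1},\dots,\Psi_{i,k})$
is $\lambda$-Lipschitz in the Euclidean norm. The dither may be injected deliberately or may be process noise. The case $\lambda=0$ is an arbitrary open-loop signal plus white noise.

Our aim is to bound the estimation error in terms of $d$, $\sigma$ and $\lambda$, with no excitation condition on the windows.

\section{Estimation Algorithm Design}

This section recalls stochastic DREM and normalizes it, so that the scalar regressor measures the accuracy of a window.

\subsection{Stochastic DREM}

Following \citet{yan2023a}, let $\Phi_i(k)$ be the $d\times d$ matrix with rows $\phi_i(k)',\dots,\phi_i(k-d+1)'$, and set
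\[
\overline y_i(k)\triangleq\adj(\Phi_i(k))\col\big(y_i(k),\dots,y_i(k-d+1)\big),\qquad
\overline\delta_i(k)\triangleq\det\Phi_i(k).
\]
We use the normalized pair
\begin{equation}\label{eq:message}
\big(\breve y_i(k),\delta_i(k)\big)\triangleq
\frac{\big(\overline y_i(k),\overline\delta_i(k)\big)}{\|\adj\Phi_i(k)\|_F},
\end{equation}
which is set to zero if $\overline\delta_i(k)=0$. Let $\mathcal U$ be the $\sigma$-field generated by all the signals.

\begin{lemma}\label{lem:drem}
Suppose that the noises are independent of $\mathcal U$. Whenever $\Phi_i(k)$ is invertible,
\[
\breve y_i(k)=\delta_i(k)\theta+\breve v_i(k),\qquad
\delta_i(k)^2=\|\Phi_i(k)^{-1}\|_F^{-2},
\]
where $\mathbb E[\breve v_i(k)\mid\mathcal U]=0$ and $\mathbb E[\|\breve v_i(k)\|^2\mid\mathcal U]=R_i$.
\end{lemma}

\begin{proof}
Use $\adj\Phi=(\det\Phi)\Phi^{-1}$. The vector $\breve v_i(k)$ is a $\mathcal U$-measurable matrix of unit Frobenius norm applied to $d$ independent noises of variance $R_i$.
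\end{proof}

\subsection{The proposed algorithm}

A window involves $d+\ell-1$ consecutive signal samples. We update at the times $k_t\triangleq t(d+\ell-1)$, so that different windows share neither signal samples nor noises. This schedule plays the role of the counter in \citet{yan2023a}. Algorithm~\ref{alg} keeps their one-hop fusion and their message size $d+1$, and replaces their step size by the usual inverse-variance type of weighting.

\begin{algorithm}[h]
\caption{Normalized distributed DREM at sensor $i$}\label{alg}
Choose $W_i(0)=\mu>0$ and a deterministic $\hat\theta_i(0)$. At each time $k_t$, $t\ge1$:

1: Transmit $(\breve y_i(k_t),\delta_i(k_t))$ and receive the pairs of the in-neighbors.

2: Set $W_i(k_t)=W_i(k_{t-1})+\sum_{j\in\mathcal J_i^+(k_t)}\delta_j(k_t)^2$.

3: Update
\[
\hat\theta_i(k_t)=\hat\theta_i(k_{t-1})+\frac1{W_i(k_t)}\sum_{j\in\mathcal J_i^+(k_t)}
\delta_j(k_t)\big(\breve y_j(k_t)-\delta_j(k_t)\hat\theta_i(k_{t-1})\big).
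\]
\end{algorithm}

Let $\mathcal W_i(t)$ be the set of windows received by time $k_t$, that is, of pairs $(j,k)$ with $k\in\{k_1,\dots,k_t\}$ and $j\in\mathcal J_i^+(k)$.

\begin{definition}\label{def:scalar}
A \emph{scalar-weighted DREM estimator} has the form
\[
\hat\theta=c_0\hat\theta_i(0)+\sum_{(j,k)\in\mathcal W_i(t):\ \overline\delta_j(k)\ne0}c_{j,k}\,\frac{\overline y_j(k)}{\overline\delta_j(k)},
\]
where the weights are real, $\mathcal U$-measurable, and sum to one.
\end{definition}

Algorithm~\ref{alg} has this form. So does the recursion of \citet{yan2023a} on these windows, for any choice of step sizes.

\section{Performance Analysis}

We first bound the excitation of a square window from below. We then show that the bound is sharp, and finally derive the mean-square error.

\subsection{Excitation of square windows}

Fix positive integers with $d=pm=q\ell$, and put
\[
N\triangleq p+q,\qquad\kappa\triangleq m+\ell-1,\qquad\nu\triangleq pq\kappa.
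\]
Then $N\le2d$, $\kappa\le2d$, $\nu\le d^2$, and $1\le\gamma=2-2/N<2$.

\begin{definition}
For a vector $h=(h_{ab}(t))$ with $1\le a\le p$, $1\le b\le q$ and $0\le t<\kappa$, the \emph{block Hankel matrix generated by $h$} is the $d\times d$ matrix
\[
H(h)_{(a,i),(b,j)}=h_{ab}(i+j),\qquad0\le i<m,\quad0\le j<\ell.
\]
If $A=H(h)$, we write $|A|\triangleq\|h\|$.
\end{definition}

Up to a permutation of columns, $\Phi_i(k)$ is the case $p=1$, with $h_{1b}(t)$ the $b$-th entry of $u_i(k-t)$. General $p$ arises when $p$ sensors contribute $m$ rows each.

Let $h$ be real and let $H=H(h)$ be invertible. Our argument passes through the quantity
\[
\eta(h)\triangleq\big\|\nabla^2_h\log|\det H(h)|\big\|.
\]
The Hessian is real and symmetric, and its bilinear form is $-\tr(H^{-1}AH^{-1}B)$. Hence, for all complex block Hankel matrices $A$ and $B$,
\begin{equation}\label{eq:hess}
|\tr(H^{-1}AH^{-1}B)|\le\eta(h)\,|A|\,|B|.
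\end{equation}
We shall show that $\eta$ controls $\|H^{-1}\|$, and that $\eta$ is rarely large.

Identify the vectors multiplying $H$ on the left with tuples $f=(f_1,\dots,f_p)$ of polynomials of degree less than $m$. Identify those on the right with tuples $g=(g_1,\dots,g_q)$ of degree less than $\ell$. The tuple with $P$ in position $a$ and zeros elsewhere is written $Pe_a$. Define linear functionals by $L_{ab}(x^t)=h_{ab}(t)$ for $t<\kappa$. Then
\begin{equation}\label{eq:form}
f'Hg=\sum_{a,b}L_{ab}(f_ag_b).
\end{equation}
Conversely, every bilinear form of this type, with any linear functionals, is a block Hankel matrix.

For $z\in\mathbb C$, let $\Delta_zP\triangleq(P(x)-P(z))/(x-z)$, acting on tuples entrywise. These operators commute and satisfy
\begin{gather}
\Delta_z(P_1P_2)=(\Delta_zP_1)P_2+P_1(z)\Delta_zP_2,\label{eq:leibniz}\\
(z-w)\Delta_z\Delta_w=\Delta_z-\Delta_w,\qquad(z-w)(\Delta_wP)(z)=P(z)-P(w).\label{eq:resolvent}
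\end{gather}
Define the linear maps
\[
E_zf=f(z),\quad F_zg=g(z),\quad(S_zf)_b=\sum_aL_{ab}(\Delta_zf_a),\quad(T_zg)_a=\sum_bL_{ab}(\Delta_zg_b),
\]
and the $N\times d$ matrices $U_z\triangleq\col(E_z,-S_z)$ and $V_z\triangleq\col(T_z,F_z)$. A superscript on any of these matrices selects a row. Finally, put
\[
K(w,z)\triangleq F_wH^{-1}E_z',\qquad Q(z,w)\triangleq V_zH^{-1}U_w',\qquad G(z,w)\triangleq I_N+(z-w)Q(z,w).
\]
The coefficients of the polynomials $K_{ba}(w,z)$ are exactly the entries of $H^{-1}$. Moreover, $(w-z)K(w,z)$ is the lower left block of $G(w,z)$.

To see why $G$ is needed, insert the block Hankel matrices $(E_z^a)'F_z^\beta$ and $(E_w^\alpha)'F_w^b$ in \eqref{eq:hess}. This bounds the products $K_{ba}(w,z)K_{\beta\alpha}(z,w)$. For a scalar Hankel matrix, the two factors are equal by symmetry. With several channels, one factor could be huge while the other is tiny. We shall replace the second factor by the whole matrix $G(z,w)$, which cannot be small.

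\begin{lemma}\label{lem:unimodular}
For all $z,w\in\mathbb C$, we have $G(z,w)G(w,z)=I_N$ and $\det G(z,w)=1$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:leibniz} in both orders gives
$f_a(w)\Delta_wg_b-g_b(w)\Delta_wf_a=f_a\Delta_wg_b-(\Delta_wf_a)g_b$.
Apply $L_{ab}$ and sum over $a,b$ to obtain
\begin{equation}\label{eq:disp}
U_w'V_w=H\Delta_w-\Delta_w'H.
\end{equation}
Therefore
\[
Q(z,w)Q(w,z)=V_z\Delta_wH^{-1}U_z'-V_zH^{-1}(U_z\Delta_w)'.
\]
By \eqref{eq:resolvent}, $(z-w)V_z\Delta_w=V_z-V_w$ and $(z-w)U_z\Delta_w=U_z-U_w$. It follows that
\[
(z-w)Q(z,w)Q(w,z)=Q(z,w)-Q(w,z),
\]
which gives the first claim. The polynomial $\det G(z,w)$ thus has a polynomial reciprocal, so it is constant. It equals one at $z=w$.
\end{proof}

\begin{lemma}\label{lem:det}
For every real $h$ with $H(h)$ invertible,
\begin{equation}\label{eq:det}
\|H(h)^{-1}\|_F\le\tfrac12\sqrt\nu\,\big(\kappa\|h\|_\infty\big)^{\gamma-1}\big(14\nu\,\eta(h)\big)^{\gamma/2}
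\le14\,d^4\,\|h\|_\infty^{\gamma-1}\,\eta(h)^{\gamma/2}.
\end{equation}
\end{lemma}

\begin{proof}
The second inequality follows from $\nu\le d^2$, $\kappa\le2d$ and $1\le\gamma\le2$. Since $\eta$ is homogeneous of degree $-2$, both sides of the first are homogeneous of degree $-1$. We may thus assume $\|h\|_\infty=1/\kappa$. Fix $a,b$ and points $z,w$ on the unit circle.

\emph{Step 1: An identity.} For $1\le i,j\le N$, define linear maps
\[
\Gamma_if\triangleq\begin{cases}(\Delta_zf_a)e_i,&i\le p,\\0,&i>p,\end{cases}
\qquad
\Pi_jg\triangleq\begin{cases}0,&j\le p,\\(\Delta_wg_b)e_{j-p},&j>p.\end{cases}
\]
They are well defined because all blocks have the same size. Put
\begin{gather*}
A_i\triangleq(E_z^a)'V_z^i+\Gamma_i'H,\qquad B_j\triangleq(U_w^j)'F_w^b-H\Pi_j,\\
D_{ij}\triangleq\mathbf 1_{i=j}(E_z^a)'F_w^b+(z-w)\big(A_i\Pi_j-\Gamma_i'(U_w^j)'F_w^b\big).
\end{gather*}
Expanding $B_j$, and then $A_i$ in the first resulting term, gives
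\[
\tr(H^{-1}A_iH^{-1}B_j)=Q_{ij}(z,w)K_{ba}(w,z)+\tr\big(H^{-1}\Gamma_i'(U_w^j)'F_w^b\big)-\tr(H^{-1}A_i\Pi_j).
\]
Since $K_{ba}(w,z)=\tr(H^{-1}(E_z^a)'F_w^b)$, we obtain
\begin{equation}\label{eq:key}
K_{ba}(w,z)\,G_{ij}(z,w)=(z-w)\tr(H^{-1}A_iH^{-1}B_j)+\tr(H^{-1}D_{ij}).
\end{equation}

\emph{Step 2: The matrices $A_i$, $B_j$ and $D_{ij}$ are block Hankel.} Let $\alpha$ range over $1,\dots,p$ and $\beta$ over $1,\dots,q$. By \eqref{eq:leibniz},
\begin{align*}
f'A_\alpha g&=\sum_\beta L_{\alpha\beta}\big(\Delta_z(f_ag_\beta)\big),&f'A_{p+\beta}\,g&=(f_ag_\beta)(z),\\
f'B_\alpha g&=(f_\alpha g_b)(w),&f'B_{p+\beta}\,g&=-\sum_\alpha L_{\alpha\beta}\big(\Delta_w(f_\alpha g_b)\big).
\end{align*}
For $D_{ij}$ there are four cases. If $i>p$ and $j\le p$, then $D_{ij}=0$. If $i,j\le p$, then \eqref{eq:resolvent} gives
\[
f'D_{ij}g=\mathbf 1_{i=j}\big[f_a(z)-(z-w)(\Delta_zf_a)(w)\big]g_b(w)=\mathbf 1_{i=j}(f_ag_b)(w).
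\]
If $i,j>p$, then similarly
\[
f'D_{ij}g=\mathbf 1_{i=j}f_a(z)\big[g_b(w)+(z-w)(\Delta_wg_b)(z)\big]=\mathbf 1_{i=j}(f_ag_b)(z).
\]
In the remaining case, \eqref{eq:leibniz} and \eqref{eq:resolvent} give
\[
f'D_{\alpha,p+\beta}\,g=(z-w)L_{\alpha\beta}\Big(\Delta_z\big(f_a\Delta_wg_b+g_b(w)\Delta_wf_a\big)\Big)
=L_{\alpha\beta}\big((\Delta_z-\Delta_w)(f_ag_b)\big).
\]
All these forms are of the type \eqref{eq:form}.

For $t<\kappa$, the polynomial $\Delta_zx^t$ has $t$ coefficients of modulus one. Hence $|L_{\alpha\beta}(\Delta_zx^t)|\le1$, and likewise for $w$. Reading off the generating vectors, we find
\[
\sum_i|A_i|^2\le2\nu,\qquad\sum_j|B_j|^2\le2\nu,\qquad\sum_{i,j}|D_{ij}|^2\le(p+q+4pq)\kappa\le6\nu.
\]
Also $|H|\le\sqrt\nu$ and $\tr(H^{-1}D_{ij})=\tr(H^{-1}HH^{-1}D_{ij})$. Thus \eqref{eq:hess} and \eqref{eq:key} yield
\begin{equation}\label{eq:KG}
|K_{ba}(w,z)|\,\|G(z,w)\|_F\le(4+\sqrt6)\nu\eta\le7\nu\eta.
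\end{equation}

\emph{Step 3: Removing the factor $G$.} The $N$ singular values of $G(z,w)$ have product one. By Lemma~\ref{lem:unimodular}, the number $\tau\triangleq|z-w|\,|K_{ba}(w,z)|$ therefore satisfies
\[
\tau\le\|G(w,z)\|=\|G(z,w)^{-1}\|\le\|G(z,w)\|^{N-1}.
\]
Together with \eqref{eq:KG}, this gives $\tau^{N/(N-1)}\le14\nu\eta$, that is,
\begin{equation}\label{eq:pointwise}
|z-w|\,|K_{ba}(w,z)|\le(14\nu\eta)^{\gamma/2}.
\end{equation}
For fixed $w$, the polynomial $K_{ba}(w,\cdot)$ has degree less than $m$. Its mean square on the unit circle thus equals its mean square over the $m$ points $w\zeta$ with $\zeta^m=-1$. Since $\sum_{\zeta^m=-1}|1-\zeta|^{-2}=m^2/4$, this mean square is at most $(m/4)(14\nu\eta)^\gamma$ by \eqref{eq:pointwise}. Now average over $w$, sum over $a,b$, and use Parseval's identity and $pqm\le\nu$. We obtain $\|H^{-1}\|_F^2\le(\nu/4)(14\nu\eta)^\gamma$.
\end{proof}

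\begin{lemma}\label{lem:prob}
Let $h\in\mathbb R^\nu$ have a locally Lipschitz density $\varrho$ with $\mathcal I\triangleq\int\|\nabla\varrho\|<\infty$. Then $H(h)$ is almost surely invertible, and
\[
\mathbb P\big(\eta(h)>s^2\big)\le10\,d\,\mathcal I/s\qquad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
The polynomial $\det H(h)$ is not identically zero, because the $d\times d$ exchange matrix is block Hankel. This gives the first claim.

Write $\mathcal H(h)$ for the Hessian of $\log|\det H(h)|$, and fix $\xi\in\mathbb R^\nu\setminus\{0\}$. On almost every line $h_0+t\xi$, the determinant is a nonzero polynomial in $t$ with at most $d$ roots $t_k\in\mathbb C$, and
\[
\xi'\mathcal H(h_0+t\xi)\xi=-\sum_k(t-t_k)^{-2}.
\]
For $c>0$, the indicator of the set where this exceeds $c^2$ in modulus is at most $\sum_k\min\{1,c^{-2}(t-\operatorname{Re}t_k)^{-2}\}$. That set therefore has measure at most $4d/c$.

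On almost every such line, $\varrho$ and its derivative are integrable. Hence
$\sup_t\varrho(h_0+t\xi)\le\frac12\int|\xi'\nabla\varrho(h_0+t\xi)|\,dt$.
Integrating over the lines gives
\[
\mathbb P\big(|\xi'\mathcal H(h)\xi|>c^2\big)\le\frac{2d}{c}\int|\xi'\nabla\varrho|.
\]
Let $\xi$ now be standard Gaussian and independent of $h$. The expectation of the right side is at most $2d\mathcal I/c$.

Given $h$, we can write $\xi'\mathcal H\xi=\pm\eta Z^2+Z_1$, where $Z$ is standard Gaussian and independent of $Z_1$. As $Z^2$ has a decreasing density, it lies in a given interval of length $1/2$ with probability at most $\mathbb P(Z^2\le1/2)<3/5$. So, if $\eta>0$, then $|\xi'\mathcal H\xi|>\eta/4$ with conditional probability at least $2/5$. Taking $c=s/2$ gives $\frac25\mathbb P(\eta>s^2)\le4d\mathcal I/s$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:lower}
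Let $h\in\mathbb R^\nu$ have a locally Lipschitz density $\varrho$ with $\mathcal I=\int\|\nabla\varrho\|<\infty$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\|H(h)^{-1}\|_F\le1400\,d^6\,\|h\|_\infty^{\gamma-1}\,(\mathcal I/\varepsilon)^\gamma.
\]
\end{theorem}

\begin{proof}
Take $s=10d\mathcal I/\varepsilon$ in Lemma~\ref{lem:prob} and apply Lemma~\ref{lem:det}.
\end{proof}

Theorem~\ref{thm:lower} requires no independence among the samples, so it applies in closed loop.

\begin{corollary}\label{cor:feedback}
Let $h=\Psi(h)+\sigma\xi$, where $\xi$ is standard Gaussian and $\Psi$ is $\lambda$-Lipschitz. Suppose that, in some ordering of the entries, each entry of $\Psi(h)$ depends only on earlier entries of $h$. Then, with probability at least $1-\varepsilon$,
\[
\|H(h)^{-1}\|_F\le1400\,d^8\,\|h\|_\infty^{\gamma-1}\Big(\frac{1+\lambda}{\varepsilon\sigma}\Big)^\gamma.
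\]
\end{corollary}

\begin{proof}
Multiplying the conditional densities gives
$\varrho(h)=(2\pi\sigma^2)^{-\nu/2}\exp(-\|h-\Psi(h)\|^2/(2\sigma^2))$.
This function is locally Lipschitz, and $\|\nabla\varrho\|\le(1+\lambda)\sigma^{-2}\|h-\Psi(h)\|\varrho$ almost everywhere. Hence $\mathcal I\le(1+\lambda)\sqrt\nu/\sigma\le(1+\lambda)d/\sigma$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:feedback} covers, conditionally on the past, the input--output window of an ARX plant under a causal Lipschitz controller, when the equation noise and the input dither are independent and Gaussian of level $\sigma$. Stability enters only through the amplitude $\|h\|_\infty$. We have not optimized the powers of $d$. For fixed $p,q$, the first bound in \eqref{eq:det} replaces $d^8$ by a constant times $d^{3\gamma-1/2}$.
\end{remark}

\begin{remark}
Let $\operatorname{dist}(h)$ be the distance from $h$ to the nearest complex vector that generates a singular matrix. The root formula in the proof of Lemma~\ref{lem:prob} gives $\eta(h)\le d/\operatorname{dist}(h)^2$. By Lemma~\ref{lem:det},
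\[
\operatorname{dist}(h)^\gamma\le14\,d^5\,\|h\|_\infty^{\gamma-1}\smin(H(h)).
\]
This is a block counterpart of the result of \citet{rump2003} that, for scalar Hankel matrices, the structured and unstructured distances to singularity agree in the spectral norm.
\end{remark}

\subsection{Sharpness of the exponent}

The exponent $\gamma$ came from the inequality $\|G^{-1}\|\le\|G\|^{N-1}$. We now show that it cannot be improved. In the extremal signal, the first block column is silent at high frequencies and the first block row is silent at low frequencies.

\begin{theorem}\label{thm:upper}
Suppose that $r\triangleq\lfloor\min\{m,\ell\}/(2N)\rfloor\ge1$. There is $\bar h\in\mathbb R^\nu$ with $\|\bar h\|_\infty\le1$ such that, for every $\sigma\ge2^{-r}$ and every real $h$ with $\|h-\bar h\|_\infty\le\sigma$,
\[
\smin(H(h))\le Cd^C\sigma^\gamma.
\]
\end{theorem}

\begin{proof}
Throughout the proof, $z=-1$ and $w=1$. Define the filters
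\[
\psi\triangleq\Big(\frac{1-x}2\Big)^r,\qquad\chi\triangleq\Big(\frac{1+x}2\Big)^r.
\]
They satisfy
\[
\psi(z)=\chi(w)=1,\quad\psi(w)=\chi(z)=0,\quad\|\psi\|_1=\|\chi\|_1=1,\quad\|\psi\chi\|_1=2^{-r}.
\]
Let $L^+_{a1}=0$ and $L^-_{1b}=0$, and put
\begin{equation}\label{eq:extremal}
\begin{aligned}
L^+_{ab}(P)&\triangleq[x^{a(m-r)-1}]\big(x^{(b-2)(\ell+2r)}\psi P\big),&&b\ge2,\\
L^-_{ab}(P)&\triangleq[x^{b(\ell-r)-1}]\big(x^{(a-2)(m+2r)}\chi P\big),&&a\ge2.
\end{aligned}
\end{equation}
Set $\bar h_{ab}(t)\triangleq L^+_{ab}(x^t)+L^-_{ab}(x^t)$. The coefficients of $\psi$ and $\chi$ have modulus at most $1/2$, so $\|\bar h\|_\infty\le1$.

If $\sigma>1$, then $\smin(H(h))\le2d\sigma\le2d\sigma^\gamma$. We may therefore assume that $\sigma\le1$ and that $H=H(h)$ is invertible. Put $\Lambda\triangleq\|H^{-1}\|$, and write $O^*(c)$ for a quantity of norm at most $Cd^Cc$. The functionals $L_{ab}$ are those of $h$. Since $\|\psi\chi\|_1\le\sigma$, we have for $\deg P<\kappa-r$ that
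\begin{equation}\label{eq:split}
|L_{ab}(\psi P)-L^+_{ab}(\psi P)|\le2\sigma\|P\|_1,\qquad
|L_{ab}(\chi P)-L^-_{ab}(\chi P)|\le2\sigma\|P\|_1.
\end{equation}
In particular, every entry of $H(\psi e_1)$ has modulus at most $2\sigma$. As $\|\psi\|\ge d^{-1/2}$, this gives
\begin{equation}\label{eq:trivial}
1=O^*(\sigma\Lambda).
\end{equation}

\emph{Step 1: Filtering $G$.} Define
\[
(\tilde Tg)_a\triangleq\sum_bL_{ab}(\psi\Delta_zg_b),\qquad(\tilde Sf)_b\triangleq\sum_aL_{ab}(\chi\Delta_wf_a),
\]
and let $\tilde V\triangleq\col(\tilde T,F_z)$ and $\tilde U\triangleq\col(E_w,-\tilde S)$. Both are $O^*(1)$.

Let $A$ and $B$ be the $p\times q$ matrices with entries $L_{ab}(\Delta_z\psi)$ and $L_{ab}(\Delta_w\chi)$. Let $X$ have the $p$ columns $(\Delta_z\psi)e_a$, and let $Y$ have the $q$ columns $(\Delta_w\chi)e_b$. Applying \eqref{eq:leibniz} in both orders to $\psi g_b$ and to $\chi f_a$ gives
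\[
T_z=\tilde T+AF_z-X'H,\qquad S_w'=\tilde S'+E_w'B-HY.
\]
Moreover, $(z-w)E_wX=I_p$ and $(z-w)F_zY=-I_q$. Multiplying out, we find
\begin{equation}\label{eq:Gtilde}
\tilde G\triangleq\begin{bmatrix}I&-A\\0&I\end{bmatrix}G(z,w)\begin{bmatrix}I&B\\0&I\end{bmatrix}
=(z-w)\tilde VH^{-1}\tilde U'+\begin{bmatrix}0&Z\\0&0\end{bmatrix},
\end{equation}
where $Z_{ab}=L_{ab}(P_0)$ and
\[
P_0=\Delta_w\chi-\Delta_z\psi+\psi(\Delta_z-\Delta_w)\chi+\chi(\Delta_z-\Delta_w)\psi-(z-w)(\Delta_z\psi)(\Delta_w\chi).
\]
Substitute
\[
\Delta_z\psi=\frac{\psi-1}{x-z},\quad\Delta_w\psi=\frac\psi{x-w},\quad
\Delta_z\chi=\frac\chi{x-z},\quad\Delta_w\chi=\frac{\chi-1}{x-w},
\]
and expand the last term of $P_0$ in partial fractions. This gives
\[
P_0=\frac{\psi\chi}{x-z}-\frac{\psi\chi}{x-w}=(\Delta_z-\Delta_w)(\psi\chi).
\]
Hence $Z=O^*(\sigma)$. By Lemma~\ref{lem:unimodular}, $\det\tilde G=1$.

\emph{Step 2: Reproducing the rows of $\tilde V$ and $\tilde U$.} For $0\le t<m-r$, \eqref{eq:extremal} and \eqref{eq:split} give
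\begin{equation}\label{eq:read}
(\psi x^te_a)'Hg=[x^{a(m-r)-1-t}]\sum_{b\ge2}x^{(b-2)(\ell+2r)}\psi^2g_b+O^*(\sigma\|g\|).
\end{equation}
Since $\deg(\psi^2g_b)<\ell+2r$, the summands occupy disjoint ranges of powers below $(q-1)(\ell+2r)$. As $a$ and $t$ vary, the exponent $a(m-r)-1-t$ takes every value from $0$ to $p(m-r)-1$. Furthermore, $(q-1)(\ell+2r)\le p(m-r)$, because $(p+2q-2)r\le\ell$. Thus \eqref{eq:read} reads off every coefficient of $\psi^2g_b$ for $b\ge2$.

For $b\ge2$, we have $F_z^bg=(\psi^2g_b)(z)$. By \eqref{eq:split}, up to $O^*(\sigma\|g\|)$, the entry $(\tilde Tg)_a$ is a sum over $b\ge2$ of coefficients of
\[
\psi^2\Delta_zg_b=\Delta_z(\psi^2g_b)-(\psi^2g_b)(z)\,\Delta_z(\psi^2).
\]
All these quantities are linear combinations, with weights $O^*(1)$, of the coefficients of the $\psi^2g_b$ with $b\ge2$. The only row of $\tilde V$ not covered is $F_z^1$, which has index $p+1$. So, for $i\ne p+1$,
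\begin{equation}\label{eq:rows}
\tilde V^i=(f^{(i)})'H+\epsilon_i,\qquad f^{(i)}=O^*(1),\quad\epsilon_i=O^*(\sigma),\quad\tilde Uf^{(i)}=O^*(\sigma).
\end{equation}
To check the last property, note that $f^{(i)}=\psi\tilde f$ with $\tilde f=O^*(1)$. As $\psi(w)=0$, we have $E_wf^{(i)}=0$ and $\chi\Delta_w(\psi\tilde f_a)=\Delta_w(\chi\psi\tilde f_a)=O^*(\sigma)$.

The construction is symmetric under exchanging $(p,m,z,\psi,L^+)$ with $(q,\ell,w,\chi,L^-)$ and transposing. The exceptional row of $\tilde U$ is $E_w^1$. Hence, for $j\ne1$,
\begin{equation}\label{eq:cols}
(\tilde U^j)'=Hg^{(j)}+\tilde\epsilon_j,\qquad g^{(j)}=O^*(1),\quad\tilde\epsilon_j=O^*(\sigma),\quad\tilde Vg^{(j)}=O^*(\sigma).
\end{equation}

\emph{Step 3: The determinant.} For $i\ne p+1$ and $j\ne1$, \eqref{eq:rows} and \eqref{eq:cols} give
\[
\tilde V^iH^{-1}(\tilde U^j)'=\tilde U^jf^{(i)}+\epsilon_ig^{(j)}+\epsilon_iH^{-1}\tilde\epsilon_j=O^*(\sigma+\sigma^2\Lambda).
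\]
If exactly one index is exceptional, the relation for the other index gives $O^*(\sigma+\sigma\Lambda)$. If both are exceptional, the entry is $O^*(\Lambda)$. By \eqref{eq:trivial}, $\sigma=O^*(\sigma^2\Lambda)$. Therefore \eqref{eq:Gtilde} yields
\[
|\tilde G_{ij}|\le Cd^C\Lambda\,\sigma^{\mathbf 1_{i\ne p+1}+\mathbf 1_{j\ne1}}.
\]
Each term in the expansion of the determinant uses every row and every column once. Hence
\[
1=\det\tilde G\le N!\,(Cd^C\Lambda)^N\sigma^{2N-2}.
\]
Taking $N$-th roots and using $N\le2d$, we obtain $\Lambda^{-1}\le Cd^C\sigma^{2-2/N}$.
\end{proof}

The two theorems determine the worst-case excitation.

\begin{corollary}\label{cor:law}
Let $r\ge1$ be as in Theorem~\ref{thm:upper}, let $2^{-r}\le\sigma\le1$, and let $\xi\in\mathbb R^\nu$ be standard Gaussian. Then
\[
\frac{\sigma^\gamma}{Cd^C}\le\inf_{\|\bar h\|_\infty\le1}\operatorname{median}\,\smin\big(H(\bar h+\sigma\xi)\big)\le Cd^C\sigma^\gamma.
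\]
\end{corollary}

\begin{proof}
A union bound gives
\begin{equation}\label{eq:amp}
\mathbb P\big(\|\xi\|_\infty>\sqrt{2\log(8\nu)}\big)\le1/4.
\end{equation}
Combine this with Corollary~\ref{cor:feedback} for $\lambda=0$ and $\varepsilon=1/8$, and with Theorem~\ref{thm:upper} at level $\sigma\sqrt{2\log(8\nu)}$.
\end{proof}

For fixed $p,q$, the integer $r$ grows linearly in $d$. Taking $\sigma=2^{-r}$ therefore rules out every lower bound with a polynomial prefactor and an exponent smaller than $\gamma$.

\subsection{Mean-square performance}

We return to the network, where $p=1$ and $2\gamma=4q/(q+1)$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The observation noises are independent of all the signals.
\item The sensors in a set $\mathcal V_0\subseteq\mathcal V$ are dithered at level $\sigma\in(0,1]$ with feedback gain $\lambda$, and their maps satisfy $\|\Psi_{i,k}(\cdot)\|_\infty\le1$.
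\end{enumerate}
\end{assumption}

The signals of the other sensors are unrestricted and may vanish. Let $\tilde\theta_i\triangleq\hat\theta_i-\theta$. Let $J=J_i(t)$ be the number of pairs $(j,k)\in\mathcal W_i(t)$ with $j\in\mathcal V_0$.

\begin{theorem}\label{thm:mse}
Consider the network \eqref{eq:model}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies, for all $i$ and $t$,
\[
\mathbb E\|\tilde\theta_i(k_t)\|^2\le\max\{\overline R,\mu\|\tilde\theta_i(0)\|^2\}
\left[\frac{Cd^{17}}{J+1}\Big(\frac{1+\lambda}\sigma\Big)^{\frac{4q}{q+1}}+\frac{2^{-J}}\mu\right].
\]
\item[(b)] Suppose that $r=\lfloor\ell/(2q+2)\rfloor\ge1$, $2^{-r}\le\sigma\le1$, $\underline R>0$ and $\tilde\theta_i(0)\ne0$. There are signals satisfying Assumption~\ref{ass} with $\mathcal V_0=\mathcal V$ and $\lambda=0$ for which every scalar-weighted DREM estimator obeys
\[
\mathbb E\|\hat\theta-\theta\|^2\ge\Big(\|\tilde\theta_i(0)\|^{-2}+Cd^C\,J\,\sigma^{\frac{4q}{q+1}}/\underline R\Big)^{-1}.
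\]
If $J\to\infty$, the least-squares estimate based on the same measurements satisfies, almost surely,
\[
\limsup_{t\to\infty}J\,\mathbb E\big[\|\hat\theta_{\rm LS}-\theta\|^2\mid\mathcal U\big]\le\overline R/\sigma^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All sums below run over $(j,k)\in\mathcal W_i(t)$.

(a) By Lemma~\ref{lem:drem} and induction on $t$,
\[
W_i(k_t)\tilde\theta_i(k_t)=\mu\tilde\theta_i(0)+\sum\delta_j(k)\breve v_j(k),\qquad W_i(k_t)=\mu+\sum\delta_j(k)^2,
\]
where singular windows contribute zero. Different windows use different noises. Hence
\begin{equation}\label{eq:cond}
\mathbb E\big[\|\tilde\theta_i(k_t)\|^2\mid\mathcal U\big]
\le\frac{\mu^2\|\tilde\theta_i(0)\|^2+\overline R\sum\delta_j(k)^2}{W_i(k_t)^2}
\le\frac{\max\{\overline R,\mu\|\tilde\theta_i(0)\|^2\}}{W_i(k_t)}.
\end{equation}

Order the windows of the dithered sensors by time, and then by sensor. Conditionally on the dither in all earlier windows, the samples of the current window satisfy the hypotheses of Corollary~\ref{cor:feedback}. Apply it with $\varepsilon=1/4$, and bound the amplitude by \eqref{eq:amp}. With conditional probability at least $1/2$, we get
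\[
\delta_j(k)^2\ge\omega\triangleq\frac1{Cd^{17}}\Big(\frac\sigma{1+\lambda}\Big)^{2\gamma}.
\]
The number of received windows with this property thus stochastically dominates a binomial variable $M$ with parameters $J$ and $1/2$. Since $\mathbb E[1/(M+1)]\le2/(J+1)$,
\[
\mathbb E\frac1{W_i(k_t)}\le\mathbb E\frac1{\mu+\omega M}\le\frac{2^{-J}}\mu+\frac4{\omega(J+1)}.
\]
Taking expectations in \eqref{eq:cond} proves (a).

(b) The windows use disjoint signal samples. We can therefore choose a periodic open-loop signal for which every window is generated by $\bar h+\sigma\xi$, with $\bar h$ from Theorem~\ref{thm:upper} and independent copies of $\xi$. These windows are i.i.d. and almost surely invertible. Apply Theorem~\ref{thm:upper} at level $\sigma\max\{1,\|\xi\|_\infty\}$ to get
\begin{equation}\label{eq:info}
\mathbb E\,\delta_j(k)^2\le\mathbb E\,\smin(\Phi_j(k))^2\le Cd^C\sigma^{2\gamma}\,\mathbb E\max\{1,\|\xi\|_\infty^4\}\le Cd^C\sigma^{2\gamma}.
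\end{equation}
For an estimator as in Definition~\ref{def:scalar}, Lemma~\ref{lem:drem} and the Cauchy--Schwarz inequality give
\[
\mathbb E\big[\|\hat\theta-\theta\|^2\mid\mathcal U\big]=c_0^2\|\tilde\theta_i(0)\|^2+\sum\frac{c_{j,k}^2R_j}{\delta_j(k)^2}
\ge\Big(\|\tilde\theta_i(0)\|^{-2}+\sum\frac{\delta_j(k)^2}{\underline R}\Big)^{-1}.
\]
The lower bound follows from Jensen's inequality and \eqref{eq:info}.

Finally, the dither entries within each row of a window are independent, so $\mathbb E[\Phi'\Phi]\succeq d\sigma^2I$. The conditional covariance of least squares is at most $\overline R\,(\sum\Phi_j(k)'\Phi_j(k))^{-1}$. By the strong law of large numbers, $J$ times the trace of this matrix converges to $\overline R\tr\big((\mathbb E[\Phi'\Phi])^{-1}\big)\le\overline R/\sigma^2$.
\end{proof}

By part (a), a sensor converges in mean square as soon as it receives infinitely many dithered windows, even if its own regressor is zero. No Local-PE condition has to be checked.

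\begin{remark}
Assumption~\ref{ass}(1) allows feedback in the generation of the signals, but it excludes feeding the observation noises back into the regressors. In that case, Corollary~\ref{cor:feedback} can still bound the inverse of the window, but the mixed noise need not have zero mean, and we make no convergence claim. Part (b) concerns square delay windows with scalar weights. It does not cover matrix weights, or extensions that first accumulate a Gram matrix over a longer interval.
\end{remark}

\section{Example}

We illustrate the results analytically with two channels. Let $q=2$, $\ell=6r$ and $d=12r$. The extremal signal \eqref{eq:extremal} is zero in the first channel. In the second channel, each window contains the single high-pass pulse
\[
\bar h_{12}(d-r-1-j)=(-1)^j2^{-r}\binom rj,\qquad0\le j\le r.
\]
Both channels carry dither of level $\sigma\in[2^{-r},1]$.

By Corollary~\ref{cor:feedback} and Theorem~\ref{thm:upper}, the median of the smallest singular value of a window is $\sigma^{4/3}$, up to factors polynomial in $d$. Suppose that the pulse is removed and only the dither is kept. Then $\|h\|_\infty=\sigma\|\xi\|_\infty$, and Corollary~\ref{cor:feedback} shows that the median is $\sigma$, up to such factors. For $\sigma=2^{-r}$ and large $r$, adding the deterministic signal therefore lowers the excitation of the square window by an exponential factor.

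By Theorem~\ref{thm:mse}, the best scalar-weighted DREM estimator has mean-square error $\sigma^{-8/3}/J$ for large $J$, again up to polynomial factors. Least squares asymptotically achieves $\sigma^{-2}/J$. At $\sigma=2^{-r}$, the ratio is at least $2^{d/18}/\mathrm{poly}(d)$. On the other hand, if $\sigma$ is inverse polynomial in $d$, then Algorithm~\ref{alg} reaches any fixed accuracy after polynomially many windows, for every open-loop signal of unit amplitude.

\section{Conclusion}

We have determined the excitation that Gaussian dither guarantees in a square matrix of $p\times q$ equally sized Hankel blocks. For signals of unit amplitude and dither that is not exponentially small, the worst case is $\sigma^{2-2/(p+q)}$, up to polynomial factors in the dimension. The lower bound also holds under Lipschitz feedback. For regressors independent of the observation noises, this replaces the excitation assumption of stochastic DREM by a finite-sample guarantee with the optimal power of $\sigma$ among scalar-weighted estimators. The optimal power of $d$, blocks of unequal sizes, and discrete dither are not settled here.

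\end{document}
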